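# Exact Binarization of Huge Action Spaces in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent with $A$ actions can spell its action bit by bit, which reduces its problem exactly to one with two actions. Against an opponent who moves simultaneously, the bits give the action away and the reduction fails. We ask whether any exact reduction to two actions survives in this case, and show that one does.

For every $A$ and discount factor $\gamma$ we construct a single finite, fully observed middle layer with two actions per player. It reproduces the optimal values of every zero-sum history-based environment exactly, and it preserves the Markov property and near-optimality. Each original step takes $O(A^2+A\log\frac1{1-\gamma})$ binary rounds, after which the players may have to change seats. No change of seats is needed if the nonzero optimal action probabilities are bounded below, as in every finite Markov game. We also prove that $\Omega(A/\log^2A)$ rounds are necessary for long horizons. An opponent thus makes exact binarization exponentially longer than the $\log A$ rounds that suffice for one agent.

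## 1 Introduction

In RL an agent repeatedly picks an action, and the environment answers with an observation and a reward. When there are many actions, it is common to split each one into a sequence of small decisions [11]. Majeed and Hutter [9] made this exact for arbitrary history-based environments, and used it to shrink state abstractions [9, 10]. They place a *mock* between agent and environment, which collects $\log A$ bits and forwards the action they spell. The mock is finite, runs for a fixed number of rounds, and knows nothing about the environment.

Some of their motivating domains, such as StarCraft, contain an opponent who moves at the same time. Suppose each player has four actions, written as two bits. Player 1 wins one unit if his first bit differs from player 2's second bit, and loses one unit otherwise. This game has value $0$. Played bit by bit, it has value $-1$. We therefore ask:

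> Is there a finite, environment-independent mock that turns every zero-sum game into an exactly equivalent, fully observed game with two actions per player?

The known remedies each give something up. Hiding moves allows simultaneous decisions to be taken in turn, but produces a partially observed game [3]. Alternatively, one player can announce a short list of actions, from which the mock samples after the opponent has replied. Such lists are only approximately optimal [1, 8]. Indeed, no finite turn-based mock is exact: its value is piecewise linear in the payoffs, whereas the game $\mathrm{diag}(p,q)$ with $p,q>0$ has value $pq/(p+q)$. Small simultaneous games can perform arithmetic, which has been used in hardness proofs [4, 2]. We know of no earlier work that uses them to reduce action spaces exactly.

Our answer is yes. The key trick has two parts. First, a $2\times2$ game computes one entry of a Gaussian elimination step, provided the pivot is the largest available. This gives a mock whose value is $9^{-A}$ times that of a given $A\times A$ game. Such attenuation also occurs in the arithmetic gadgets of [2]. Here it would be fatal, because it recurs at every step and changes the discount factor. Second, we let both players announce their mixed actions to high precision. Only a tiny remainder of the game then needs elimination, and the attenuation can be absorbed.

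Section 2 fixes notation and Section 3 defines mocks. Section 4 relates the original and sequentialized values. Section 5 proves the exact reductions (Theorems 5.5 and 5.6) and decodes policies (Theorem 5.7). Section 6 gives the lower bound, and Section 7 concludes.

## 2 Notation

Let $\mathcal A:=\{1,\dots,A\}$ with $A\ge2$. Bits take values in $\mathbb B:=\{-1,+1\}$. We write $\Delta(I)$ for the distributions supported in $I$, and $\delta_a$ for the point mass at $a$. The all-ones matrix is $\mathbf 1$, and $\|M\|:=\max_{ab}|M_{ab}|$.

The value of a matrix game is $\operatorname{val}M:=\max_\mu\min_\nu\mu^\top M\nu$. It is monotone in $M$, and for $c\ge0$ and $t\in\mathbb R$,
$$\operatorname{val}(cM+t\mathbf 1)=c\operatorname{val}M+t,\qquad \operatorname{val}(-M^\top)=-\operatorname{val}M. \tag{1}$$
We write $\operatorname{val}_{x,y}G_{xy}$ for the value of a game with rows $x\in\mathbb B$ and columns $y\in\mathbb B$.

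Borrowing a term from [5], we say that $M$ has *patience at most* $1/\alpha$ if both players have optimal strategies whose nonzero probabilities are at least $\alpha$.

We use the following form of the Shapley–Snow theorem [14]. Every matrix $M$ has a *kernel*: sets $I$ of rows and $J$ of columns with $|I|=|J|$, and optimal strategies $\mu\in\Delta(I)$ and $\nu\in\Delta(J)$, such that
$$(\mu^\top M)_b=(M\nu)_a=\operatorname{val}M\qquad\text{for all }a\in I,\ b\in J.$$

## 3 Problem Setup

### 3.1 General Zero-Sum Games

Let $\mathcal O$ and $\mathcal R\subset[-1,1]$ be finite sets of observations and rewards. At a history $h$, the players simultaneously choose $a,b\in\mathcal A$. The environment draws $o'r'\sim P(\cdot\,|hab)$, player 2 pays $r'$ to player 1, and both see $h':=habo'r'$.

For $0<\gamma<1$, the optimal value is the unique bounded solution of Shapley's equation [13], with histories as states:
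$$V^*(h)=\operatorname{val}Q^*(h),\qquad Q^*(h)_{ab}:=\sum_{o'r'}P(o'r'|hab)\big(r'+\gamma V^*(h')\big). \tag{2}$$

A policy of player 1 is *$\varepsilon$-optimal* if from every history $h$ it guarantees $V^*(h)-\varepsilon$ against every opponent. The environment is a *finite Markov game* if $P$ depends on $h$ only through the last observation.

### 3.2 Sequential Decisions

**Definition 3.1 (Mock).** A mock of length $d$ consists of finite layers of states $Z_0=\{z_0\},Z_1,\dots,Z_d$ and transition probabilities $T(z'|z,x,y)$ from each layer to the next, where $x,y\in\mathbb B$. Each terminal state $z\in Z_d$ has a label $(a,b,s)\in\mathcal A\times\mathcal A\times\{\pm1\}$. The mock is *plain* if $s=+1$ in every label.

**Definition 3.2 (Sequentialized environment).** Given $P$ and a mock with $d\ge1$, the environment $\breve P$ maintains a public position $(h,z,\sigma)$. The *seating* $\sigma$ is initially $+1$.

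- If $\sigma=+1$, player 1 supplies the bit $x$ and player 2 supplies $y$. If $\sigma=-1$, it is the other way round.
- The bits are chosen simultaneously and published, and $z$ moves according to $T$. The reward is $0$ unless a terminal state is reached.
- On reaching a terminal labelled $(a,b,s)$, the mock sends $(a,b)$ to $P$ and receives $o'r'$. Player 1 is paid $\sigma s\,r'$, and the position becomes $(h',z_0,\sigma s)$.

The discount factor of $\breve P$ is $\lambda$, and its optimal value is $\breve V^*$.

A plain mock simply forwards actions and rewards, as in [9]. A label with $s=-1$ makes the players change seats, so that each takes over the other's controls and rewards.

For a matrix $M\in\mathbb R^{A\times A}$, put $W_z(M):=sM_{ab}$ at a terminal labelled $(a,b,s)$. At all other states put
$$W_z(M):=\operatorname{val}_{x,y}\sum_{z'}T(z'|z,x,y)\,W_{z'}(M). \tag{3}$$
We call $W:=W_{z_0}$ the *value of the mock*. By (1) it is positively homogeneous. The mock has *gain* $\kappa$ if $W(M)=\kappa\operatorname{val}M$ for all $M$.

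**Definition 3.3 (Exact reduction).** A mock is an exact reduction for $\gamma$ if there are $\lambda\in(0,1)$ and $c>0$ such that, in every environment, $\breve V^*=c\,V^*(h)$ at every position $(h,z_0,+1)$.

The single-agent reduction of [9] has this form, with $\lambda=\gamma^{1/d}$ and $c=\lambda^{d-1}$.

## 4 Sequentialized Games and Values

We first turn our question into one about matrices.

**Theorem 4.1 (Value relationship).** Suppose $W(Q^*(h))=\kappa V^*(h)$ for all $h$, where $\kappa>\gamma$. Let $\lambda:=(\gamma/\kappa)^{1/d}$. Then at every position $(h,z,\sigma)$ with $z\in Z_i$ and $i<d$,
$$\breve V^*=\sigma\lambda^{d-1-i}\,W_z(Q^*(h)). \tag{4}$$
In particular, $\breve V^*=\lambda^{d-1}\kappa V^*(h)$ at $(h,z_0,+1)$.

*Proof.* The right side of (4) is bounded and $\lambda<1$, so it suffices to check Shapley's equation for $\breve P$. Let $G_{xy}$ be the sum in (3) for $M=Q^*(h)$. We claim that the expected reward plus discounted continuation value of the bits $(x,y)$ is $\sigma\lambda^{d-1-i}G_{xy}$.

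For $i<d-1$ this is immediate. For $i=d-1$, a terminal labelled $(a,b,s)$ contributes
$$\sigma s\sum_{o'r'}P(o'r'|hab)\big(r'+\lambda^d\kappa V^*(h')\big)\overset{(a)}{=}\sigma s\,Q^*(h)_{ab},$$
where (a) uses $\lambda^d\kappa=\gamma$. This proves the claim.

If $\sigma=+1$, the round has value $\lambda^{d-1-i}\operatorname{val}G$. If $\sigma=-1$, player 1 chooses $y$, so the value is $\lambda^{d-1-i}\operatorname{val}(-G^\top)$. By (1) and (3), both agree with (4). ∎

**Proposition 4.2 (Markov property).** If $P$ is a finite Markov game, then so is $\breve P$, with states $(o,z,\sigma)$.

*Proof.* Definition 3.2 uses $h$ only through $P(\cdot\,|hab)$, which depends only on $o$, $a$ and $b$. ∎

**Proposition 4.3 (Exactness and gain).** A mock is an exact reduction for $\gamma$ if and only if it has a gain $\kappa>\gamma$.

*Proof.* Sufficiency is Theorem 4.1. For necessity, take an environment that pays $M_{ab}$ in the first step and nothing later. It gives $\lambda^{d-1}W(M)=c\operatorname{val}M$ whenever $\|M\|\le1$. By homogeneity the mock has gain $\kappa=c\lambda^{1-d}$.

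Next take an environment that pays $1$ in the second step and nothing otherwise. Initially $V^*=\gamma$ and $\breve V^*=\lambda^{d-1}W(\lambda c\mathbf 1)=\lambda^d\kappa c$. Hence $\lambda^d\kappa=\gamma$, and $\kappa>\gamma$. ∎

## 5 Exact Binarization

A function $F$ of a matrix has *cost* $C>0$ and *length* $d$ if $F=C\cdot W$ for some mock of length $d$. By Proposition 4.3, we must realize $\operatorname{val}$ at a cost below $1/\gamma$. Idle rounds can always be prepended, so mocks may be padded to a common length.

**Lemma 5.1 (Combining mocks).**

1. Each entry $M_{ab}$ has cost $1$ and length $0$. The function $-F$ has the same cost and length as $F$.
2. Let $F_1,\dots,F_m$ have costs $C_i$ and length $d$. Suppose $\sum_i|c_i^{xy}|C_i\le C$ for all $x,y$. Then $\operatorname{val}_{x,y}\sum_ic_i^{xy}F_i$ has cost $C$ and length $d+1$.
3. Let $G$ have cost $C$ and length $d$. Let every entry of the matrix-valued function $F$ have cost $C'$ and length $d'$. Then $G\circ F$ has cost $CC'$ and length $d+d'$.

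*Proof.* (1) A single terminal realizes $M_{ab}$. To negate a mock, exchange $x$ and $y$ in $T$ and flip every sign $s$. By Equation (1), this negates every $W_z$.

(2) Add a new initial state. On $(x,y)$ it enters the mock for $\operatorname{sgn}(c_i^{xy})F_i$ with probability $|c_i^{xy}|C_i/C$. The remaining probability is split equally between the mocks for $F_1$ and $-F_1$.

(3) In the mock for $G$, replace each terminal $(a,b,s)$ by the mock for $sF_{ab}$, and use homogeneity. ∎

Part 2 covers linear combinations, maxima and minima. In particular, the maximum of $m$ functions of cost $C$ has cost $C$. Player 1 spells an index in $\lceil\log_2m\rceil$ additional rounds. For a minimum, player 2 does so.

### 5.1 Eliminating One Action

Let $M$ be an $n\times n$ matrix with $n\ge2$. Write $M^{ij}$ for $M$ without row $i$ and column $j$, and set
$$\underline v:=\max_i\min_j\operatorname{val}M^{ij},\qquad \overline v:=\min_j\max_i\operatorname{val}M^{ij}.$$

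A *pivot* is a tuple $k=(i,i',j,j')$ with $i\ne i'$ and $j\ne j'$. It defines
$$D_k:=M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'},\qquad u_a:=M_{aj}-M_{aj'},\qquad w_b:=M_{ib}-M_{i'b}.$$
Let $D:=\max_kD_k$. Exchanging $i$ and $i'$ negates $D_k$, so $D=\max_k|D_k|$. Define a matrix $N^k$ whose entries are values of $2\times2$ games:
$$N^k_{ab}:=\operatorname{val}_{x,y}\big(M_{ab}+x\,w_b+y\,u_a+xy\,D\big). \tag{5}$$
Let $R^k$ be $N^k$ without row $i'$ and column $j'$, and put
$$\tilde v:=\max_k\big(\operatorname{val}R^k-(D-D_k)\big).$$

**Lemma 5.2 (Elimination identity).** For every $M$,
$$\operatorname{val}M=\max\{\underline v,\ \min\{\overline v,\tilde v\}\}. \tag{6}$$

*Proof.* Let $v:=\operatorname{val}M$. Deleting row $i$ leaves a game whose kernel omits some column. Its value is therefore $\min_j\operatorname{val}M^{ij}$, and this is at most $v$. Together with the same argument for columns, we get $\underline v\le v\le\overline v$.

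Take a kernel of $M$. If it is a proper submatrix, some row can be deleted without changing the value, and so can some column. Then $\underline v=v=\overline v$, and (6) holds whatever $\tilde v$ is.

Otherwise there are strategies $\mu,\nu$ such that all entries of $\mu^\top M$ and $M\nu$ equal $v$. We show that $\tilde v=v$. For every pivot we have $\mu^\top u=0$ and $w^\top\nu=0$. Any two entries of $u$ differ by at most $D$, so $|u_a|\le D$. Likewise $|w_b|\le D$. If $D=0$, then $M$ is constant and the claim is clear. Let $D>0$.

In (5), player 1 can randomize $x$ with mean $-u_a/D$, and player 2 can randomize $y$ with mean $-w_b/D$. Either choice fixes the expected payoff at $M_{ab}-u_aw_b/D$. Hence
$$N^k=M-uw^\top/D,$$
and all entries of $\mu^\top N^k$ and $N^k\nu$ still equal $v$.

Since $u_i-u_{i'}=w_j-w_{j'}=D_k$, we have
$$N^k_{ib}-N^k_{i'b}=w_b\,(1-D_k/D),\qquad N^k_{aj}-N^k_{aj'}=u_a\,(1-D_k/D). \tag{7}$$
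Both differences are at most $D-D_k$ in absolute value. Moving the weight of $\nu$ from $j'$ to $j$ therefore shows that $\operatorname{val}R^k\le v+D-D_k$. Thus $\tilde v\le v$.

For a pivot with $D_k=D$, Equation (7) shows that the deleted row and column are duplicates. Then $\operatorname{val}R^k=\operatorname{val}N^k=v$, so $\tilde v=v$. ∎

For example, in rock–paper–scissors the pivot $(1,2,3,1)$ has $D_k=D=3$, and
$$M=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad N^k=\frac13\begin{pmatrix}1&-2&1\\1&-2&1\\-2&4&-2\end{pmatrix}.$$
Each player has only two distinct actions left, and the value is still $0$.

**Corollary 5.3 (Attenuated value).** On $A\times A$ matrices, $\operatorname{val}$ has cost $9^A$ and length $O(A\log A)$.

*Proof.* We realize $\operatorname{val}$ on $n\times n$ matrices at cost $C_n$, starting from $C_1=1$. Apply Lemma 5.1 to (6).

The functions $u_a,w_b$ have cost $2$, and $D_k,D$ have cost $4$. So each entry (5) has cost $9$, and $\tilde v$ has cost $9C_{n-1}+8$. The functions $\underline v,\overline v$ have cost $C_{n-1}$. We may therefore take
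$$C_n=9C_{n-1}+8=2\cdot9^{n-1}-1\le9^n.$$
Each maximum or minimum has at most $n^4$ arguments, so the length grows by $O(\log n)$ per step. ∎

### 5.2 Removing the Attenuation

Fix an integer $K\ge1$, and put
$$\rho:=\frac A{K+A},\qquad\beta:=2\rho\,9^A,\qquad\mathcal G:=\{p\in\Delta(\mathcal A):Kp\text{ is integral}\}.$$
Then $|\mathcal G|\le(K+1)^A$. Every strategy $\mu$ can be written as
$$\mu=(1-\rho)p+\rho\mu',\qquad p\in\mathcal G,\quad p,\mu'\in\Delta(\operatorname{supp}\mu). \tag{8}$$
Indeed, $\sum_a\lfloor(K+A)\mu_a\rfloor\ge K$. So there are nonnegative integers $n_a\le(K+A)\mu_a$ with sum $K$, and we take $p_a=n_a/K$.

A *cell* is a set $(1-\rho)p+\rho\Delta(I)$, where $p\in\mathcal G$ and $\operatorname{supp}p\subseteq I$.

**Lemma 5.4 (Value on a pair of cells).** Let $U_{pq}(M)$ be the value of $M$ when the players are restricted to the cells $(1-\rho)p+\rho\Delta(I)$ and $(1-\rho)q+\rho\Delta(J)$. There is a mock of length $O(A\log A)$, with all its terminal actions in $I\times J$, whose value $W'$ satisfies
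$$U_{pq}(M)=B+\beta\,W'(M-B\mathbf 1),\qquad B:=p^\top Mq, \tag{9}$$
for all $M$.

*Proof.* For $a\in I$ and $b\in J$, define the linear form
$$L_{ab}(X):=\rho(1-\rho)\big((Xq)_a+(p^\top X)_b\big)+\rho^2X_{ab}.$$
Its coefficients are nonnegative, supported in $I\times J$, and sum to at most $2\rho$.

Since $p^\top(M-B\mathbf 1)q=0$, the payoff between the cell vertices indexed by $a$ and $b$ is $B+L_{ab}(M-B\mathbf 1)$. Hence $U_{pq}(M)=B+\operatorname{val}L(M-B\mathbf 1)$. Repeat rows and columns to make $L$ an $A\times A$ matrix. By Corollary 5.3 and Lemma 5.1, $\operatorname{val}\circ L$ has cost $\beta$, using only entries in $I\times J$. ∎

In both mocks below, player 1 announces a cell, player 2 announces a cell, and then $U_{pq}$ is played. If one of player 1's available cells contains $\mu$ and one of player 2's contains $\nu$, then
$$\min_b(\mu^\top M)_b\ \le\ \max_p\min_qU_{pq}(M)\ \le\ \max_a(M\nu)_a. \tag{10}$$
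So the announcements lose nothing, provided the cells contain optimal strategies. They take $O(A\log(K+1))$ rounds.

**Theorem 5.5 (Plain binarization).** For every $0<\alpha\le1/A$ there is a plain mock of length $d=O(A^2+A\log\frac1\alpha)$ such that

1. $W(M)=\operatorname{val}M$ for every $M$ of patience at most $1/\alpha$;
2. $|W(M)-\operatorname{val}M|\le2A\alpha\|M\|$ for every $M$.

With $\lambda=\gamma^{1/d}$, it gives $\breve V^*=\lambda^{d-1}V^*(h)$ at $(h,z_0,+1)$ in every environment whose matrices $Q^*(h)$ have patience at most $1/\alpha$. Every finite Markov game meets this condition for all sufficiently small $\alpha$.

*Proof.* Take $K=\lceil8A\,9^A/\alpha^2\rceil$, so that $\beta\le\alpha^2/4$ and $\rho\le\alpha/2$. Allow only those $p\in\mathcal G$ whose nonzero entries are at least $\alpha/2$, each with $I=\operatorname{supp}p$. Do the same for player 2.

In the mock of Lemma 5.4, replace each terminal $(a,b,s)$ by a one-round lottery over plain terminals. The lottery selects $(a',b')$ with probability
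$$(1-\beta s)\,p_{a'}q_{b'}+\beta s\,[(a',b')=(a,b)].$$
These numbers sum to one. They are nonnegative because $\beta\le\alpha^2/4\le p_aq_b\le1$.

The lottery has value $B+\beta s(M_{ab}-B)$. By (1), the recursion (3) commutes with the map $t\mapsto B+\beta t$. So the modified mock is plain, and by (9) its value is exactly $U_{pq}$. Adding the announcements gives a plain mock with $W=\max_p\min_qU_{pq}$.

Suppose the nonzero entries of $\mu$ are at least $\alpha$. In (8) we then have $p_a\ge\alpha-\rho\ge\alpha/2$ on $\operatorname{supp}\mu$, so $\mu$ lies in an allowed cell. Part 1 follows from (10).

For part 2, take optimal strategies and move all probabilities below $\alpha$ onto a largest entry, which is at least $1/A\ge\alpha$. This changes each strategy by at most $2A\alpha$ in $\ell_1$-norm, and (10) applies again.

The claim about environments is Theorem 4.1 with $\kappa=1$. A finite Markov game has only finitely many matrices $Q^*(h)$, so their patience is bounded. ∎

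History-based environments can have unbounded patience. Changing seats removes the need for any bound.

**Theorem 5.6 (Universal binarization).** For every $A$ and $\gamma$ there is a mock with gain $1/(2-\gamma)$ and length
$$d=O\Big(A^2+A\log\frac1{1-\gamma}\Big).$$
It is an exact reduction for $\gamma$, with $\lambda=(\gamma(2-\gamma))^{1/d}$.

*Proof.* Take $K=\lceil8A\,9^A/(1-\gamma)\rceil$, so that $\beta\le(1-\gamma)/4$. Allow all $p,q\in\mathcal G$, with $I=J=\mathcal A$. By (8) and (10), $\max_p\min_qU_{pq}=\operatorname{val}$.

The function $B$ has cost $1$, and each entry of $M-B\mathbf 1$ has cost $2$. By (9) and Lemma 5.1, $\operatorname{val}$ therefore has cost $1+2\beta\le1+(1-\gamma)/2$.

For decoding policies later, we add terms that vanish identically. The *probe* for $(a,b)$ is
$$E_{ab}(M):=\operatorname{val}_{x,y}\ y\,\big(M_{ab}+x\|M\|\big). \tag{11}$$
Each player can force expected payoff zero, so $E_{ab}=0$. As $\|M\|$ is a maximum of signed entries, (11) describes a mock of cost $2$ and length $O(\log A)$. Our final mock realizes
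$$\operatorname{val}=\max_p\min_qU_{pq}+\frac{1-\gamma}{4A^2}\sum_{ab}E_{ab}$$
at cost $2-\gamma$. Since $\gamma(2-\gamma)<1$, Theorem 4.1 applies. ∎

### 5.3 Decoding Policies

A policy for $\breve P$ can be converted into one for $P$ without knowing the environment. The resulting policy is an ordinary one and involves no change of seats.

**Theorem 5.7 (Binarization preserves near-optimality).** Let $\breve\Pi$ be an $\varepsilon$-optimal policy of player 1 in $\breve P$.

1. For the mock of Theorem 5.6, $\breve\Pi$ determines a $\frac{4\varepsilon}{\gamma(1-\gamma)}$-optimal policy in $P$. In particular, optimal policies decode to optimal policies.
2. For that mock, and for the mock of Theorem 5.5 under its patience condition, sampling from the announced $p$ is $\big(\frac\varepsilon{\gamma(1-\gamma)}+\frac{2\rho}{(1-\gamma)^2}\big)$-optimal in $P$.

*Proof.* Suppose a policy guarantees $V^*(h)-\eta$ in each matrix game $Q^*(h)$. Unrolling (2) shows that it is $\eta/(1-\gamma)$-optimal. So fix $h$, write $Q:=Q^*(h)$, and consider sequentialized histories over $h$ with seating $+1$.

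(1) For each $(a,b)$, fix such a history at the probe (11). Let $m_{ab}$ be the mean of the bit that $\breve\Pi$ plays there. By (4), the action-values at the probe are $\frac c2\,y(Q_{ab}+x\|Q\|)$ for some $c\ge\lambda^d\ge\gamma$, and the value is $0$. Since $\breve\Pi$ is $\varepsilon$-optimal,
$$\big|Q_{ab}+m_{ab}\|Q\|\big|\le2\varepsilon/\gamma.$$
At $h$, play an optimal strategy of the matrix $(-m_{ab})$. It is also optimal for $\|Q\|(-m_{ab})$, so it guarantees $\operatorname{val}Q-4\varepsilon/\gamma$ in $Q$.

(2) Fix such a history at the start of the announcement. By (4), its value is $c\operatorname{val}Q$ for some $c\ge\gamma$. Let player 2 send constant bits until $p$ is announced, and play optimally afterwards. Then
$$\operatorname{val}Q-\frac\varepsilon\gamma\overset{(a)}{\le}\mathbb E_p\min_qU_{pq}(Q)\overset{(b)}{\le}\min_b\big((\mathbb E\,p)^\top Q\big)_b+\frac{2\rho}{1-\gamma}.$$
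Here (a) is $\varepsilon$-optimality. For (b), take $q=\delta_b$, whose cell contains $\delta_b$. Every point of the cell of $p$ is within $\ell_1$-distance $2\rho$ of $p$, and $\|Q\|\le1/(1-\gamma)$. ∎

## 6 The Length of Exact Reductions

Our mocks are much longer than the single-agent one. We now show that polynomial length is unavoidable. The proof adapts the communication game of Karchmer and Wigderson [7] and the planting argument of Raz and Wigderson [12].

We use one known result [6]. Suppose Alice and Bob hold $X,Y\in\{0,1\}^n$ and share random bits. Deciding with error at most $1/3$ whether $X_\ell=Y_\ell=1$ for some $\ell$ requires $\Omega(n)$ bits of communication.

**Theorem 6.1 (Length lower bound).** Let $n\ge2$, $A\ge6n+3$ and $\kappa\ge1-1/(80n^2)$. Every mock with $W(M)=\kappa\operatorname{val}M$ for all $M$ of patience at most $A$ has length $d=\Omega(n/\log^2n)$.

*Proof.* We may assume $d\le n$. We use matrices of order $6n+3$, padded to order $A$ by repeating rows and columns.

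*Two games.* Let Alice hold a map $f$ from columns to rows, whose image $S$ has size $3n+1$. Let Bob hold a map $g$ from rows to columns, whose image $S'$ has size $3n+2$. Call a column $b\in S'$ a *defect* if $g(f(b))\ne b$. Define the $0/1$ matrices
$$M_{ab}:=[a=f(b)],\qquad M'_{ab}:=[\,b\notin S'\text{ or }b=g(a)\,].$$
If $M_{ab}>M'_{ab}$, then $b$ is a defect.

In $M$, it is optimal to play uniformly on $S$, and uniformly on one preimage of each element of $S$. The analogous strategies are optimal in $M'$. So both matrices have patience at most $A$, and
$$\eta:=\operatorname{val}M-\operatorname{val}M'=\frac1{3n+1}-\frac1{3n+2}\ge\frac1{20n^2}.$$

*Finding a defect.* Put $\Gamma(z):=W_z(M+\mathbf 1)-W_z(M')\in[-3,3]$. Alice knows the first term and Bob the second. Initially,
$$\Gamma(z_0)=\kappa(1+\eta)\ge(1-\eta/4)(1+\eta)\ge1+\eta/2.$$
At a terminal, $\Gamma=s(1+M_{ab}-M'_{ab})$. So any terminal with $\Gamma>1$ identifies a defect.

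At a nonterminal $z$, monotonicity and (1) give a pair $(x,y)$ for which the expectation of $\Gamma$ under $T(\cdot|z,x,y)$ is at least $\Gamma(z)$. Let $\theta:=\eta/(7d)$. Using shared randomness, the parties draw $t$ successors for each of the four pairs, where $t=n^{O(1)}$ is a power of two. By Hoeffding's inequality we can choose $t$ so that some batch has mean at least $\Gamma(z)-\theta$, except with probability $1/(2d)$.

Each party rounds its values to the nearest multiple of $\theta$. By exchanging sums, they select the batch with the largest rounded mean of $\Gamma$. They then repeatedly keep the better half of that batch. After $O(\log^2n)$ bits they have a successor $z'$ with $\Gamma(z')\ge\Gamma(z)-3\theta$.

Since $3d\theta<\eta/2$, they find a defect with probability at least $1/2$, using $O(d\log^2n)$ bits.

*Encoding intersection.* Given $X,Y$, create rows and columns named $(\ell,c,k)$, for $\ell\le n$, $c\in\{0,1\}$ and $k\in\{1,2,3\}$. Set
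$$\begin{aligned}f(\ell,c,k)&:=(\ell,X_\ell,k),&&\text{except that }f(\ell,1,2):=(\ell,1,1)\text{ if }X_\ell=1,\\ g(\ell,c,k)&:=(\ell,Y_\ell,k),&&\text{except that }g(\ell,1,2):=(\ell,1,3)\text{ if }Y_\ell=1.\end{aligned}$$
Each block $\ell$ contributes three elements to each image. It contains a defect if and only if $X_\ell=Y_\ell=1$, and that defect is $(\ell,1,2)$.

Consider the bipartite graph formed by $f$ and $g$. The component of this defect has rows $a_1,a_2,a_3=(\ell,1,1),(\ell,0,1),(\ell,0,2)$ and columns $b_1,b_2,b_3=(\ell,1,1),(\ell,1,2),(\ell,0,1)$, with
$$f(b_1)=f(b_2)=f(b_3)=a_1,\qquad g(a_1)=g(a_2)=b_1,\qquad g(a_3)=b_2.$$
The parties plant one more copy of this component. The images now have sizes $3n+1$ and $3n+2$, as required. They relabel rows and columns by shared uniform permutations and run the search.

If $X$ and $Y$ do not intersect, the planted defect is the only one. If they intersect, an automorphism of $(f,g)$ exchanges the planted defect with another. Composing the relabelling with this automorphism changes neither its distribution nor the input of the search. So these two defects are returned equally often, and a non-planted defect is found with probability at least $1/4$.

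The parties can verify a defect with $O(\log n)$ bits. Four repetitions thus decide intersection with error below $1/3$, which gives $d\log^2n=\Omega(n)$. ∎

Two consequences follow. Every mock satisfying part 1 of Theorem 5.5 has length $\Omega(A/\log^2A)$. By Proposition 4.3, so does every exact reduction for $\gamma\ge1-A^{-2}$.

## 7 Conclusion & Outlook

Two actions per player suffice for discounted zero-sum games. One finite mock, depending only on $A$ and $\gamma$, reproduces the values of all history-based environments exactly. For long horizons, the number of rounds needed is polynomial in $A$, against logarithmic for a single agent. The result is structural, since our mocks have exponentially many states.

We leave two questions open. The first is whether one finite *plain* mock can have value $\operatorname{val}M$ for every $M$ when $A\ge3$. Theorem 5.5 achieves this only up to a prescribed patience, because it absorbs negative weights into the announced probabilities. The second is the optimal length, which for $\gamma=1-A^{-2}$ lies between $\Omega(A/\log^2A)$ and $O(A^2)$. Our quadratic term comes entirely from the factor $9^A$ in Corollary 5.3. An equally short elimination scheme of polynomial cost would close the gap up to logarithmic factors.
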